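# Asymptotic Normality of Posterior Distributions under an Arbitrary Change of Parameter when the Dimension Tends to Infinity

Claude

*Autonomous unpublished manuscript*

We ask how far a change of parameter can extend the range of dimensions in which a posterior distribution is approximately normal in total variation. Every one-to-one Borel map into $\mathbb R^p$ that does not depend on the data is allowed. For exponential families satisfying a non-degeneracy condition, we show that normality forces the natural parameter to be approximately a quadratic function of the new one, and an affine function if the normal covariance is non-random. We then treat the multinomial model with $p+1$ cells of comparable probability, a Dirichlet prior with bounded parameters and $p\log n=o(n)$. Some parametrization has an asymptotically normal posterior if and only if $p^3/n^2\to0$. If the covariance must be non-random, the condition becomes $p^2/n\to0$.

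*AMS subject classifications:* 62F15, 62E20.

*Key words and phrases:* critical dimension, exponential family, low-degree test, normal approximation, reparametrization.

## 1. INTRODUCTION

In fixed dimension, asymptotic normality of the posterior holds in all smooth parametrizations or in none. When the dimension $p$ grows with the sample size $n$, this is no longer so, and a growth condition on $p$ may reflect the coordinates as much as the model. Ghosal [7] gave two normal approximations for the natural parameter of an exponential family. His Theorem 2.3 uses the Fisher information at the true value, and his Theorem 2.4, deduced from it, uses the information at the maximum likelihood estimate (MLE). For the multinomial model both hold when $p^6(\log p)/n\to0$. We ask what the largest admissible dimension is for each of these statements when the parameter may be chosen freely.

Later work has improved the growth conditions in a given parametrization; see Belloni and Chernozhukov [4] and Spokoiny [17]. For the probabilities of comparable multinomial cells, the condition of Boucheron and Gassiat [6] is $p^4/n\to0$ and that of Katsevich [14] is $p^3/n\to0$. For the log-odds, an entropy bound of Johndrow and Bhattacharya [10] gives $p^2/n\to0$. Lower bounds for the Laplace approximation, again in given coordinates, are in Katsevich [13]. Boucheron and Gassiat [6, Section 3.5] remarked that a full comparison of their theorem with Ghosal's would need a general result on reparametrization.

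Choosing a parameter to normalize the likelihood is an old idea in fixed dimension [Anscombe [2], Hougaard [8], Kass and Slate [11]]. In high dimension, Katsevich and Katsevich [12] normalize posteriors almost up to $p\sim n$ by polynomial changes of variables. Their maps are built at the posterior mode, and so depend on the data. A parametrization has to serve for all likely samples at once, and we know of no earlier bound on the dimension that is valid for every parametrization.

For the multinomial model, under Condition (M) of Section 3, we find that Ghosal's two statements have different limits. With a non-random covariance the critical dimension is $n^{1/2}$, and no change of parameter improves on the natural one. With a data-dependent covariance it is $n^{2/3}$, and normalized cube roots of the cell probabilities attain it. Sufficiency is elementary in both cases. The main work is necessity, since a Borel map admits no Taylor expansion. We first prove a rigidity theorem for general exponential families, under a Condition (S) that we verify for the multinomial model. It reduces the problem to one about quadratic functions of a normal vector, which we settle through their third and fourth cumulants.

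Section 2 contains the rigidity theorem. The critical dimensions are found in Section 3 and applied to random histograms in Section 4. The lemmas are proved in the appendix.

## 2. MAIN RESULTS

Let $x_1,\dots,x_n$ be independent with density $\exp[x^T\theta-\psi(\theta)]$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^p$. All objects may depend on $n$. The true value is $\theta^*$, the information $F=\psi''(\theta^*)$ is positive definite, and $J=F^{1/2}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix or tensor, and $d_{TV}$ for total variation distance. The letters $c,C$ denote positive constants free of $n$ and $p$. Put
$$\|h\|_n=\sqrt n\,\|Jh\|,\qquad u=\sqrt n\,J(\theta-\theta^*).$$
Let $P$ be the law of $T=\sum x_i$ under $\theta^*$. A prior $\Pi$ gives the posterior
$$\Pi_T(d\theta)=M(T)^{-1}\exp[T^T\theta-n\psi(\theta)]\,\Pi(d\theta).$$

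**Definition.** A *parametrization* is a one-to-one Borel map $\varphi:\Theta\to\mathbb R^p$. It may depend on $n$, $\theta^*$ and $\Pi$, but not on the data. The posterior is *asymptotically normal in $\varphi$* if
$$d_{TV}\big(\Pi_T\circ\varphi^{-1},\,N_p(\mu_T,\Sigma_T)\big)\to_p0\tag{2.1}$$
for some measurable $\mu_T$ and positive definite $\Sigma_T$. We add *with fixed covariance* if $\Sigma_T$ can be taken non-random.

Suppose that $T\sim P$, and that $r$ values are then drawn independently from $\Pi_T$. The conditional law of $T$ given the draws depends only on their sum $S$. It equals $\nu_S$, where
$$\nu_s(dt)\propto e^{t^Ts}M(t)^{-r}P(dt).$$
If this measure cannot be normalized, put $\nu_s=P$.

**Condition (S).** There is $c>0$ such that for $r=2$ and $r=4$, with probability tending to one,
$$\sup_{\|h\|_n=1}\Big|\int e^{ih^Tt}\,\nu_S(dt)\Big|\le1-c .$$

When $\|h\|_n=1$, the statistic $h^TT$ has variance one. The condition says that a few posterior draws do not pin down any such statistic.

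**Theorem 2.1.** *Assume Condition (S), and suppose that the posterior is asymptotically normal in a parametrization $\varphi$. Then*
$$\inf_G\int\min\{1,\|u-G(\varphi(\theta))\|\}\,\Pi_T(d\theta)\to_p0,\tag{2.2}$$
*where $G$ ranges over polynomial maps $\mathbb R^p\to\mathbb R^p$ of degree at most two. In the case of fixed covariance, (2.2) holds with affine $G$.*

The error in (2.2) tends to zero although $u$ typically has length of order $\sqrt p$. No relation between $p$ and $n$ is assumed.

The proof uses the following configuration. Let $W_0,\dots,W_3$ be independent $N_p(0,I)$ vectors. For $d\in\{1,2\}$ and $\omega\in\{0,1\}^{d+1}$, put
$$Z_\omega=\tfrac12\big(W_0+(-1)^{\omega_1}W_1+(-1)^{\omega_2}W_2+(-1)^{\omega_3}W_3\big),$$
with $\omega_3=0$ if $d=1$. We call $(Z_\omega)$ a *cube*. Its covariances are $\rho(\omega,\omega')I$, where $\rho(\omega,\omega')=1-|\omega-\omega'|/2$ and $|\cdot|$ counts nonzero entries. In particular, vertices of the same parity are independent and standard normal. For a Borel map $f:\mathbb R^p\to\mathbb R^p$ set
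$$Df=\sum_\omega(-1)^{|\omega|}f(Z_\omega).$$

**Lemma 2.1.** *There are absolute constants $\varepsilon_0,C>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\Pr(\|Df\|>\varepsilon)\le\varepsilon$, then some polynomial map $G$ of degree at most $d$ satisfies*
$$\Pr(\|f(Z)-G(Z)\|>\sqrt\varepsilon)\le C\varepsilon,\qquad Z\sim N_p(0,I).$$

This is a low-degree test. Its proof adapts the self-correction method of Blum, Luby and Rubinfeld [5] and Alon *et al.* [1]; see Arora *et al.* [3] for tests over the reals. We use hypercontractivity to keep the constants free of the dimension.

*Proof of Theorem 2.1.* Take $d=1$ in the case of fixed covariance and $d=2$ otherwise, and let $r=2^d$. Let $\varepsilon_n\to0$ be the expectation of the distance in (2.1). By the Lusin–Souslin theorem [15, Section 15.A], $\varphi$ has a Borel left inverse $g:\mathbb R^p\to\Theta$. With a cube independent of $T$, put
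$$Y_\omega=\mu_T+\Sigma_T^{1/2}Z_\omega .$$
Let $S$ and $S'$ be the sums of $g(Y_\omega)$ over the even and the odd vertices.

If $d=2$, the vertex opposite to $Y_\omega$ equals half the sum of the four vertices with the parity of $\omega$, minus $Y_\omega$. If $d=1$, the two vertices of one parity equal the average of the other two, plus and minus an independent $N_p(0,\Sigma/2)$ vector, and $\Sigma$ is non-random. In both cases either parity class is generated from the other without reference to $T$. Hence
$$\mathcal L(T\mid Y_{\rm even})=\mathcal L(T\mid Y_{\rm all})=\mathcal L(T\mid Y_{\rm odd}).\tag{2.3}$$

The law of $(T,Y_{\rm even})$ is within $r\varepsilon_n$ of the joint law of $T$ and the $\varphi$-images of $r$ posterior draws. The same holds for $(T,Y_{\rm odd})$. If two joint laws are within $\varepsilon$ in total variation, the triangle inequality shows that their conditional laws are within $2\varepsilon$ on average. So (2.3) gives
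$$E\,d_{TV}(\nu_S,\nu_{S'})\le4r\varepsilon_n .$$
Also, with probability tending to one, both measures are given by their defining formula and $\nu_S$ satisfies the bound in Condition (S).

On that event put $h=S'-S$ and $\delta=d_{TV}(\nu_S,\nu_{S'})$. Then $d\nu_{S'}/d\nu_S=\exp(h^Tt-b)$ for some number $b$. Since $\min(1,|x|)\le2|e^x-1|$,
$$\int\min(1,|h^Tt-b|)\,\nu_S(dt)\le4\delta .$$
If $h\ne0$, Condition (S) yields
$$c\le\int\big|e^{i(h^Tt-b)/\|h\|_n}-1\big|\,\nu_S(dt)\le\frac{8\delta}{\min(1,\|h\|_n)} .$$
Therefore $\|S-S'\|_n\to_p0$.

Define $f_T(z)=\sqrt nJ\big(g(\mu_T+\Sigma_T^{1/2}z)-\theta^*\big)$, so that $\|Df_T\|=\|S-S'\|_n$. There are $\varepsilon'_n\downarrow0$ such that $\Pr(\|Df_T\|>\varepsilon_n'\mid T)\le\varepsilon_n'$ with probability tending to one. Apply Lemma 2.1 for each such $T$. A polynomial in $z$ is a polynomial of the same degree in $\mu_T+\Sigma_T^{1/2}z$, and by (2.1) the normal law of this vector may be replaced by the posterior law of $\varphi(\theta)$. This proves (2.2). The infimum there is measurable, because rational coefficients suffice. ∎

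## 3. APPLICATION TO THE MULTINOMIAL DISTRIBUTION

Let $X_0,\dots,X_p$ be multinomial counts with total $n$ and cell probabilities $\pi_0,\dots,\pi_p$. Here $T=(X_1,\dots,X_p)$ and $\theta_j=\log(\pi_j/\pi_0)$. Vectors in the $\theta$-space are given a zeroth coordinate equal to $0$, so that
$$\|h\|_n^2=\min_{b\in\mathbb R}\sum_{j=0}^pn\pi_j^*(h_j-b)^2 .\tag{3.1}$$

**Condition (M).** For a fixed $A\ge1$, the true probabilities satisfy $A^{-1}\le(p+1)\pi^*_j\le A$, and the prior is Dirichlet with parameters $\alpha_j\in(0,A]$. Moreover $p(\log n)/n\to0$.

Constants may now depend on $A$. Put $m=n/(p+1)$, $a_j=X_j+\alpha_j$ and $N=\sum a_j$. By Chernoff's bound, the event
$$\mathcal E_n=\{m/(2A)\le X_j\le2Am\ \text{ for all }j\}$$
has probability tending to one. Under the posterior, $\pi_j=\lambda_j/\sum_l\lambda_l$ with independent $\lambda_j\sim{\rm Gamma}(a_j)$, and $\sum_l\lambda_l$ is independent of $\pi$.

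**Theorem 3.1.** *Assume Condition (M).*

(a) *There is a parametrization in which the posterior is asymptotically normal with fixed covariance if and only if $p^2/n\to0$.*

(b) *There is a parametrization in which the posterior is asymptotically normal if and only if $p^3/n^2\to0$.*

Sufficiency follows from explicit approximations. Define
$$\eta_j=\frac{\pi_j^{1/3}}{\sum_l\pi_l^{1/3}},\qquad b_j=a_j-\tfrac13,\qquad\hat\eta_j=\frac{b_j^{1/3}}{\sum_lb_l^{1/3}},$$
$$H={\rm diag}\big(\hat\eta_j^2/(9b_j)\big),\qquad V=(I-\hat\eta\mathbf 1^T)H(I-\mathbf 1\hat\eta^T).$$
The map $\pi\mapsto\eta$ is a bijection of the open simplex, and deleting $\eta_0$ gives a parametrization. If all $\alpha_j=1/3$, then $\hat\eta$ is the MLE and $V$ is its estimated asymptotic covariance, as in Theorem 2.4 of [7]. Also let $\Delta_n=\sqrt nJ^{-1}(\bar x-\psi'(\theta^*))$, as in Theorem 2.3 of [7].

**Theorem 3.2.** *Assume Condition (M). For large $n$,*
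$$E\,d_{TV}\big(\mathcal L(u\mid T),N_p(\Delta_n,I)\big)\le Cp/\sqrt n+P(\mathcal E_n^c),\tag{3.2}$$
*and on $\mathcal E_n$,*
$$d_{TV}\big(\mathcal L(\eta\mid T),N(\hat\eta,V)\big)\le C\big(p^{3/2}/n+\sqrt{p/n}\big).\tag{3.3}$$

The bound (3.2) is a variant of the result of [10]. The cube root goes back to Wilson and Hilferty [18], and the one-dimensional calculation below also underlies the gamma sampler of Marsaglia and Tsang [16].

*Proof.* We work on $\mathcal E_n$, and use the subadditivity of squared Hellinger distance over independent coordinates.

By Stirling's formula, the Kullback–Leibler divergence of $N(\log a_j,1/a_j)$ from the law of $\log\lambda_j$ is
$$\log\Gamma(a_j)-a_j\log a_j+a_je^{1/(2a_j)}-\tfrac12\log(2\pi e/a_j)=O(1/m).$$
Let $n_j=n\pi_j^*$ and $\delta_j=X_j/n_j-1$. The squared Hellinger distance between this normal law and $N(\log n_j+\delta_j,1/n_j)$ is at most $C(\delta_j^2+m\delta_j^4+1/m)$, which has mean $O(1/m)$. Sum over $j$ and pass to the differences $\theta_j=\log\lambda_j-\log\lambda_0$. The resulting normal law has means $\theta^*_j+\delta_j-\delta_0$ and covariance ${\rm diag}(1/n_j)+\mathbf 1\mathbf 1^T/n_0$. It is therefore $N_p(\theta^*+n^{-1/2}J^{-1}\Delta_n,F^{-1}/n)$, and (3.2) follows.

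Next write $(\lambda_j/b_j)^{1/3}=1+x$ with $x=z/(3\sqrt{b_j})$. The density of $z$ is proportional to
$$\exp[-z^2/2-b_jw(x)],\qquad w(x)=3\int_0^x\frac{t^3}{1+t}\,dt\ge0,$$
with $w=\infty$ for $x\le-1$. Since $w(x)\le Cx^4$ for $|x|\le1/2$, the square root of $(2\pi)^{-1/2}$ times this function is within $C/b_j$ in $L_2$ of the square root of the standard normal density. Normalizing at most doubles that distance. Hence the vector $y$ with $y_j=\hat\eta_j(\lambda_j/b_j)^{1/3}$ is within $C\sqrt p/m$ of $N(\hat\eta,H)$ in total variation. As $\eta=y/\mathbf 1^Ty$, we may now suppose that $y\sim N(\hat\eta,H)$.

Put $\tau=\mathbf 1^Ty-1$, whose variance is ${\rm tr}\,H\asymp1/n$. Write $y=\hat\eta+\tau\kappa+W$, where $\kappa=H\mathbf 1/{\rm tr}\,H$. Then $W$ is independent of $\tau$, and is normal on $\mathbf 1^\perp$ with Mahalanobis norm $\|H^{-1/2}\cdot\|$. We have
$$\eta=\hat\eta+\frac{\tau(\kappa-\hat\eta)+W}{1+\tau},\qquad \hat\eta+\tau(\kappa-\hat\eta)+W\sim N(\hat\eta,V).$$
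Also $\|H^{-1/2}(\kappa-\hat\eta)\|\le C\sqrt n$. Given $\tau$ with $|\tau|\le1/2$, the two displayed vectors are thus normal with laws at distance at most $C(\sqrt p\,|\tau|+\sqrt n\,\tau^2)$. Averaging over $\tau$ gives (3.3). ∎

For necessity we use three more lemmas. Let $K_3(\cdot)$ and $K_4(\cdot)$ denote cumulant tensors, viewed as symmetric multilinear forms, and let $e_j$ be the coordinate vectors. Dimensions and polynomials in Lemmas 3.2 and 3.3 depend on $n$.

**Lemma 3.1.** *Condition (M) implies Condition (S).*

**Lemma 3.2.** *Let $U$ have independent coordinates with mean zero, variance one and uniformly bounded eighth moments. Suppose that $\|U-G(Z)\|\to_p0$, where $Z$ is a standard normal vector and $G$ is a polynomial map of degree at most two. Then, after an affine transformation of its values, $G(Z)$ has mean zero and identity covariance, and*
$$\|K_r(G(Z))-K_r(U)\|\to0,\qquad r=3,4 .$$

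**Lemma 3.3.** *Let $m\to\infty$ and $m^2=O(k)$. Suppose that $c\le|\sigma_j|\le C$ and $\gamma_j=2\sigma_j^2+o(1)$, uniformly in $j\le k$. Let $G:\mathbb R^k\to\mathbb R^k$ be polynomial maps of degree at most two such that $G(Z)$ has mean zero and identity covariance for $Z\sim N_k(0,I)$. Then*
$$\Big\|K_3(G(Z))-m^{-1/2}\sum_j\sigma_je_j^{\otimes3}\Big\|+\Big\|K_4(G(Z))-m^{-1}\sum_j\gamma_je_j^{\otimes4}\Big\|\not\to0.\tag{3.4}$$

*Proof of Theorem 3.1.* It remains to prove necessity. Suppose that (2.1) holds, and take $d=1$ in case (a) and $d=2$ in case (b). By Lemma 3.1 and Theorem 2.1, we can fix a non-random sequence of count vectors in $\mathcal E_n$ along which the quantities in (2.1) and (2.2) tend to zero. Couple $\theta\sim\Pi_T$ with $Z\sim N_p(0,I)$ so that $\varphi(\theta)=\mu_T+\Sigma_T^{1/2}Z$ with probability tending to one. Then $u$ is within $o_p(1)$ of a polynomial in $Z$ of degree at most $d$.

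Take $\Lambda\sim{\rm Gamma}(N)$ independent of $(\theta,Z)$, and let $Z_0$ be its standard normal quantile transform. Then $(\Lambda-N)/\sqrt N-Z_0\to_p0$, and the variables $\lambda_j=\Lambda\pi_j$ are independent ${\rm Gamma}(a_j)$. The cumulant of order $r\ge2$ of $\log\lambda_j$ is
$$(-1)^r(r-1)!\sum_{i\ge0}(a_j+i)^{-r}.\tag{3.5}$$
In particular, its variance $s_j^2$ lies between $1/a_j$ and $1/a_j+1/a_j^2$. Put
$$\xi_j=\log\lambda_j-E\log\lambda_j,\qquad\bar\xi=\sum_ja_j\xi_j/N,\qquad U_j=\xi_j/s_j .$$

The vector with coordinates $(\xi_j-\bar\xi)/s_j$ is an affine function of $u$. By (3.1), the linear part of this function has bounded operator norm. The remaining vector $(\bar\xi/s_j)_j$ is $\sqrt N\,\bar\xi$ times a non-random vector of norm at most one. Since ${\rm Cov}(\lambda_j,\log\lambda_j)=1$,
$$E\Big(\sqrt N\,\bar\xi-\frac{\Lambda-N}{\sqrt N}\Big)^2=\frac1N\sum_j(a_j^2s_j^2-a_j)\le\frac{p+1}N\to0 .$$
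Consequently $\|U-G(Z_0,Z)\|\to_p0$ for polynomial maps $G:\mathbb R^{p+1}\to\mathbb R^{p+1}$ of degree at most $d$.

By (3.5), the $U_j$ have bounded eighth moments. Their third and fourth cumulants are $-a_j^{-1/2}(1+o(1))$ and $2a_j^{-1}(1+o(1))$, uniformly in $j$. So Lemma 3.2 applies.

If $d=1$, then $K_3(G(Z_0,Z))=0$. Hence $\sum_j1/a_j\to0$, which means that $p^2/n\to0$.

If $d=2$ and $p^3/n^2\not\to0$, then $m^2=O(p+1)$ along a subsequence. The conclusion of Lemma 3.2 now contradicts Lemma 3.3 with $k=p+1$. ∎

*Remark 3.1.* If $\varphi(\theta)=\theta$, then $u$ is already affine in $\varphi(\theta)$, and the argument for $d=1$ applies even with random covariance. Thus for $n^{1/2}\lesssim p=o(n^{2/3})$ the posterior is asymptotically normal in $\eta$ but not in $\theta$. The same range shows that degree two cannot be lowered in Theorem 2.1.

*Remark 3.2.* Formula (3.5) reflects the fact that $\xi_j$ is distributed as $-\sum_i(E_i-1)/(a_j+i)$, with independent standard exponential $E_i$. So $U$ is exactly a quadratic function of infinitely many normal variables. The barrier $n^{2/3}$ arises because a parametrization supplies only as many normal variables as there are coordinates.

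*Remark 3.3.* Beyond the critical dimensions we prove that the distance in (2.1) does not tend to zero. We do not claim that it tends to one.

## 4. APPLICATION TO BAYESIAN DENSITY ESTIMATION

Following [7, Section 3], divide $[0,1]$ into $p+1$ equal bins, and put a Dirichlet prior with parameters in $(0,A]$ on the bin masses of a histogram. Suppose that the true density lies between $A^{-1}$ and $A$. If it is Hölder continuous of order $\beta\in(0,1]$, the squared bias $p^{-2\beta}$ and the variance $p/n$ are balanced by $p\asymp n^{1/(2\beta+1)}$. The bin counts then satisfy Condition (M), and Theorem 3.1 gives the following.

**Corollary 4.1.** *In this setting, let $p\asymp n^{1/(2\beta+1)}$. The posterior of the histogram is asymptotically normal in some parametrization if and only if $\beta>1/4$. This is possible with fixed covariance if and only if $\beta>1/2$.*

Thus for $1/4<\beta\le1/2$ the normal approximation is available at the rate-optimal number of bins, but only after a change of parameter and with an estimated covariance. For $\beta\le1/4$ no parametrization provides it.

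## APPENDIX: PROOF OF THE LEMMAS

We use Gaussian hypercontractivity [9, Chapter 5] in two forms. First, let $Y=\rho X+\sqrt{1-\rho^2}\,X'$, where $X,X'$ are independent copies of a centred normal vector and $|\rho|\le1/2$. Then for every Borel set $B$,
$$E\big[\Pr(Y\in B\mid X)^5\big]\le\Pr(Y\in B)^{5/2}.\tag{A.1}$$
Second, a polynomial of degree $q$ in normal variables has $L_4$-norm at most $3^{q/2}$ times its $L_2$-norm.

*Proof of Lemma 2.1.* Call $f$ $(\tau,\varepsilon)$*-good* if $\Pr(\|Df\|>\tau)\le\varepsilon$. We first show that, for $\varepsilon$ below an absolute constant, such an $f$ can be changed on a set of normal measure at most $2\varepsilon$ into a $(255\tau,\varepsilon^2)$-good function.

Take a normal array $(Z_{\omega\eta})$ with covariances $\rho(\omega,\omega')\rho(\eta,\eta')I$. Every row (fixed $\eta$) and every column (fixed $\omega$) is a cube. Two distinct rows, or two distinct columns, are related as in (A.1). Write $D_\eta$ and $D^\omega$ for the values of $Df$ on row $\eta$ and on column $\omega$. Then
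$$\sum_\eta(-1)^{|\eta|}D_\eta=\sum_\omega(-1)^{|\omega|}D^\omega.\tag{A.2}$$

Put $V=f(Z_{00})-D_0$ and $V'=f(Z_{00})-D^0$. Given $Z_{00}=z$, these are independent and identically distributed. By (A.2), $V-V'$ is a signed sum of at most 14 terms $D_\eta,D^\omega$ with nonzero indices. Call $z$ *regular* if
$$\Pr(\|V-V'\|>14\tau\mid Z_{00}=z)\le0.01 .$$
By (A.1), Jensen's inequality and Markov's inequality, the irregular points have measure at most $C\varepsilon^{5/2}$.

For regular $z$ there is a rational point $v$ with $\Pr(\|V-v\|>15\tau\mid z)\le0.01$. Let $v(z)$ be the first one in a fixed enumeration. Set $g(z)=v(z)$ if $z$ is regular and $\|f(z)-v(z)\|>16\tau$, and set $g(z)=f(z)$ otherwise. Where $g\ne f$ we have $\Pr(\|D_0\|>\tau\mid z)\ge0.99$, so $\Pr(g(Z)\ne f(Z))\le2\varepsilon$. For every regular $z$,
$$\Pr(\|V-g(z)\|>31\tau\mid z)\le0.01.\tag{A.3}$$

Now condition on row $0$. Outside an event of probability $C\varepsilon^{5/2}$, all its entries are regular and, by (A.1), each other row has $\|D_\eta\|\le\tau$ with conditional probability at least $0.99$. The conditional law of column $\omega$ depends only on $Z_{\omega0}$, so (A.3) applies to $V^\omega=f(Z_{\omega0})-D^\omega$. Hence, with conditional probability at least $0.85$,
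$$\|V^\omega-g(Z_{\omega0})\|\le31\tau\ \text{ for all }\omega,\qquad\|D_\eta\|\le\tau\ \text{ for all }\eta\ne0 .$$
By (A.2), $\sum_\omega(-1)^{|\omega|}V^\omega=-\sum_{\eta\ne0}(-1)^{|\eta|}D_\eta$. The value of $Dg$ on row $0$, which is determined by that row, therefore has norm at most $8\cdot31\tau+7\tau=255\tau$. As $C\varepsilon^{5/2}\le\varepsilon^2$ for small $\varepsilon$, the claim follows.

Iterating from $f_0=f$ gives $(255^j\varepsilon,\varepsilon^{2^j})$-good functions $f_j$. Almost everywhere they are eventually equal to a function $\bar f$, and $\Pr(\bar f(Z)\ne f_j(Z))\le4\varepsilon^{2^j}$. Thus
$$\Pr(\|D\bar f\|>255^j\varepsilon)\le33\,\varepsilon^{2^j}.$$
It follows that $D\bar f$ has all moments and that $E\|D\bar f\|^2\le C\varepsilon^2$.

Next we show that $\bar f$ is square integrable. Put $h(t)=\Pr(\|\bar f(Z)\|>t)$. If $\|\bar f(z)\|>8t$, then given $Z_0=z$, either $D\bar f$ or one of the at most seven other values $\bar f(Z_\omega)$ has norm exceeding $t$. One of these events has conditional probability at least $1/8$. So (A.1) gives
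$$h(8t)\le Ct^{-3}+Ch(t)^{5/2}\le Ct^{-3}+8^{-4}h(t)$$
for large $t$, whence $h(t)=O(t^{-3})$.

Finally, let $\bar f^{(q)}$ be the Hermite component of $\bar f$ of degree $q$. Then
$$E\|D\bar f\|^2=\sum_qc_q\,E\|\bar f^{(q)}(Z)\|^2,\qquad c_q=2^{d+1}\sum_{i=0}^{d+1}(-1)^i\binom{d+1}{i}\Big(1-\frac i2\Big)^q .$$
Here $c_q=0$ for $q\le d$ and $c_q\ge2$ for $q>d$. So $G=\sum_{q\le d}\bar f^{(q)}$ satisfies $E\|\bar f(Z)-G(Z)\|^2\le C\varepsilon^2$. Chebyshev's inequality finishes the proof. ∎

*Proof of Lemma 3.1.* On count vectors with total $n$,
$$\nu_s(x)\propto\prod_{j=0}^pw_j(x_j),\qquad w_j(x)=\frac{(\pi_j^*e^{s_j})^x}{\Gamma(x+1)\,\Gamma(x+\alpha_j)^r}.$$
Whatever $s$ is, $\log w_j$ is concave, and its second derivative is at least $-C/m$ for $x\ge m/(4A)$.

Let $\|h\|_n=1$, and let $\bar h$ be the average of $h_0,\dots,h_p$. By (3.1), $Q=\sum(h_j-\bar h)^2$ lies between $1/(Am)$ and $A/m$. Arrange the cells in pairs $(i,j)$, leaving at most one over, and put $t_{ij}=h_i-h_j$. For a uniformly random pairing $E\sum t_{ij}^2\ge Q$, so we can fix a pairing with $\sum t_{ij}^2\ge1/(Am)$. With $\ell=\lfloor\sqrt{m/(2A)}\rfloor$ we have $\ell|t_{ij}|\le1$ for every pair.

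Let $X\sim\nu_s$, and put $q_{ij}(x)=w_i(x)w_j(X_i+X_j-x)$. Take independent uniform variables $V_{ij}$ on $(0,1)$. Condition on the pair sums, the leftover count and the levels $V_{ij}q_{ij}(X_i)$. The first members $X_i$ of the pairs are then independent, and each is uniform on the integer interval $I_{ij}$ where $q_{ij}$ is at least its level. Moreover, $h^TT$ equals $\sum t_{ij}X_i$ plus a constant.

On $\mathcal E_n$, the bound on second derivatives gives
$$q_{ij}(X_i+\ell)\,q_{ij}(X_i-\ell)\ge c_1^2\,q_{ij}(X_i)^2$$
for large $n$, with a constant $c_1\in(0,1)$. So on $\mathcal E_n$, if $V_{ij}\le c_1$ then $I_{ij}$ has more than $\ell$ points. The uniform law on such an interval has characteristic function of modulus at most $1-c_2\ell^2t^2$ when $\ell|t|\le1$. Indeed, one can split the interval into blocks of between $\ell+1$ and $2\ell+1$ points and use $1-\cos x\ge x^2/3$ for $|x|\le2$. Therefore
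$$\Big|\int e^{ih^Tt}\,\nu_s(dt)\Big|\le\nu_s(\mathcal E_n^c)+\prod_{(i,j)}(1-c_1c_2\ell^2t_{ij}^2)\le\nu_s(\mathcal E_n^c)+1-c,$$
uniformly in $h$ and $s$. It remains to note that $E\,\nu_S(\mathcal E_n^c)=P(\mathcal E_n^c)\to0$. ∎

*Proof of Lemma 3.2.* For multi-indices with $|\alpha|\le4$, put
$$W_\alpha(x)=\prod_{j:\alpha_j>0}\big(x_j^{\alpha_j}-EU_j^{\alpha_j}\big).$$
Variables $W_\alpha(U)$ whose indices have different supports are orthogonal. Hence $R=\sum c_\alpha W_\alpha$ satisfies $ER(U)^2\le C\sum c_\alpha^2$.

The derivative $\partial_jW_\alpha$ vanishes for all but at most four $j$. Otherwise it is a bounded combination of at most two $W_\beta$, with $\beta$ equal to $\alpha$ off the $j$th place. So the squared coefficients of all the $\partial_jR$ sum to at most $C\sum c_\alpha^2$. Iterating, we get $E\|\nabla^qR(U)\|^2\le C\sum c_\alpha^2$ for $q\le4$.

Take any sequence of such $R$ with $\sum c_\alpha^2=1$ and $c_0=0$, so that $ER(U)=0$. Taylor's formula shows that $R(G(Z))-R(U)\to_p0$. Thus $R(G(Z))$ is bounded in probability. It is a normal polynomial of degree at most eight, so hypercontractivity and the Paley–Zygmund inequality make it bounded in $L_2$. By uniform integrability, $ER(G(Z))\to0$. The coefficients were arbitrary, and hence
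$$\sum_{1\le|\alpha|\le4}\big[EW_\alpha(G(Z))\big]^2\to0.\tag{A.4}$$

The terms with $|\alpha|\le2$ show that the mean of $G(Z)$ is $o(1)$ and that its covariance is $I+o(1)$, both in the norm $\|\cdot\|$. Standardizing $G(Z)$ therefore changes it by $o(1)$ in $L_2$, and (A.4) holds for the standardized map too. Since $EU_j=0$, the polynomial $W_\alpha(x)-x^\alpha$ has degree at most two. As the first two moments now agree, $EW_\alpha(G(Z))$ is the difference of the moments of order $\alpha$. It is also the difference of the corresponding cumulants. ∎

*Proof of Lemma 3.3.* Write $K_3,K_4$ for the cumulants of $G(Z)$, and $E_3,E_4$ for the two error tensors in (3.4). Suppose that $\|E_3\|+\|E_4\|\le\delta$, where $0<\delta\to0$. Write
$$t^TG(z)=(Lt)^Tz+z^TQ_tz-{\rm tr}\,Q_t,$$
where $L$ is a $k\times k$ matrix and $Q_t$ is symmetric and linear in $t$. Define a symmetric bilinear map $R=(R_1,R_2)$ by
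$$R_1(x,y)=\tfrac12(Q_xLy+Q_yLx),\qquad R_2(x,y)=\tfrac12(Q_xQ_y+Q_yQ_x).$$
Its values are pairs of a vector and a symmetric matrix, with the Euclidean inner product. The cumulants of a normal quadratic form are given by
$$\begin{aligned}\|t\|^2&=\|Lt\|^2+2\,{\rm tr}\,Q_t^2,\\ K_3(t,t,t)&=6(Lt)^TQ_tLt+8\,{\rm tr}\,Q_t^3,\\ K_4(t,t,t,t)&=48\|R(t,t)\|^2.\end{aligned}\tag{A.5}$$
In particular, $\Phi x=(Lx,Q_x)$ is a contraction. Polarization gives
$$K_4(x,x,y,y)=16\langle R(x,x),R(y,y)\rangle+32\|R(x,y)\|^2,\tag{A.6}$$
$$2(Lx)^TQ_tLx=K_3(t,x,x)-\langle(4Lt,8Q_t),R(x,x)\rangle,\tag{A.7}$$
$$2(Lx)^TQ_tLx=8\langle\Phi x,R(t,x)\rangle-K_3(t,x,x).\tag{A.8}$$

*Step 1: $L$ is nearly orthogonal.* Put $\varepsilon^2=m^{-1}+\delta$. If $M$ is positive semidefinite and $t\sim N(0,M)$, then
$$48\,E\|R(t,t)\|^2=3\langle K_4,M\otimes M\rangle\le C\varepsilon^2\|M\|^2.\tag{A.9}$$
Regard $R$ as a linear map on symmetric matrices, so that $R(M)=ER(t,t)$. By Jensen's inequality and a split into positive and negative parts, its operator norm is at most $C\varepsilon$. Dually,
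$$\|\langle y,R(\cdot,\cdot)\rangle\|\le C\varepsilon\|y\|\quad\text{for every }y.\tag{A.10}$$
Now (A.7) gives $\|L^TQ_tL\|\le C\varepsilon\|t\|$.

Fix $\beta\in(0,1)$. Let $\mathcal V$ be spanned by the eigenvectors of $L^TL$ with eigenvalue below $1-\beta$, and suppose that $\ell=\dim\mathcal V\ge1$. Let $O$ project onto the eigenvectors of $LL^T$ with eigenvalue at least $1-\beta$. *Because $L$ is square*, $O$ has corank $\ell$. Hence $Q_t-OQ_tO$ has rank at most $2\ell$, while $\|OQ_tO\|\le C\varepsilon\|t\|/(1-\beta)$.

For $t\in\mathcal V$ we have ${\rm tr}\,Q_t^2\ge\beta\|t\|^2/2$. By the Eckart–Young theorem, for large $n$ the $2\ell$ largest squared eigenvalues of $Q_t$ sum to at least $\beta\|t\|^2/4$. Consequently
$$\|R(t,t)\|^2\ge{\rm tr}\,Q_t^4\ge\beta^2\|t\|^4/(32\ell).$$
Taking $M$ in (A.9) to be the projection onto $\mathcal V$ gives $\beta^2\ell\le C\varepsilon^2\ell$, which is false for large $n$.

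Thus $L^TL\to I$ in operator norm, and $\sup_{\|t\|=1}\|Q_t\|\to0$. After rotating $Z$, we may assume that $L$ is symmetric and $\|L-I\|_{\rm op}\to0$. Put $B=6\sqrt m\,R_1$. Since ${\rm tr}\,Q_t^3=\langle Q_t,R_2(t,t)\rangle$, it follows from (A.5) that
$$\sqrt m\,K_3(t,t,t)=t^TB(t,t)+o(1)\tag{A.11}$$
uniformly over unit vectors $t$ with $\|R(t,t)\|\le Cm^{-1/2}$.

*Step 2: typical coordinates.* Let $\mathcal I$ be the set of $i$ for which both $E_3(e_i,\cdot,\cdot)$ and $E_4(e_i,\cdot,\cdot,\cdot)$ have norm at most $\sqrt\delta/m$. It omits at most $2\delta m^2=o(k)$ indices. The estimates below are uniform in $i\in\mathcal I$, and we write $e=e_i$.

We have $\|R(e,e)\|=O(m^{-1/2})$. Let $R_e$ be the linear map $x\mapsto R(e,x)$. By (A.6) and (A.10),
$$\|R_e^*R_e\|\le C/m+C\varepsilon m^{-1/2}=o(m^{-1/2}).$$
So $R_e$ has Schatten 4-norm $o(m^{-1/4})$. By (A.8),
$$LQ_eL=2(\Phi^*R_e+R_e^*\Phi)-\tfrac12K_3(e,\cdot,\cdot),$$
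and hence $Q_e$ also has Schatten 4-norm $o(m^{-1/4})$. Equivalently,
$$\|R_2(e,e)\|=o(m^{-1/2}).\tag{A.12}$$

Put $B_i=B(e_i,e_i)$. From (A.5), (A.11) and (A.12) we get $e_i^TB_i=\sigma_i+o(1)$ and $\frac43\|B_i\|^2=2\sigma_i^2+o(1)$. Thus
$$B_i=\sigma_i'e_i+\beta_iv_i,\qquad\sigma_i'=\sigma_i+o(1),\qquad\beta_i=|\sigma_i|/\sqrt2+o(1),\tag{A.13}$$
where $v_i$ is a unit vector orthogonal to $e_i$.

*Step 3: the $v_i$ are spread out.* For $i,j\in\mathcal I$ let $g_{ij}=B_i^TB_j$, which is bounded. Since ${\rm tr}(Q_{e_i}^2Q_{e_j}^2)\ge0$, (A.6) gives
$$g_{ij}\le\tfrac94\,m\,E_4(e_i,e_i,e_j,e_j),\qquad i\ne j.$$
Including the diagonal terms, we obtain $\sum(g_{ij})_+^3\le Ck$. Also $\sum g_{ij}^3=\|\sum_iB_i^{\otimes3}\|^2\ge0$. Hence $\sum|g_{ij}|^3\le Ck$.

For $i\ne j$,
$$\beta_i\beta_j\,v_i^Tv_j=g_{ij}-\sigma_i'e_i^TB_j-\sigma_j'e_j^TB_i,$$
and $\sum_{i,j}(e_i^TB_j)^2\le Ck$. It follows that $\sum|v_i^Tv_j|^3\le Ck$. So any tensor $K$ of order $r\in\{3,4\}$ satisfies, for a suitable choice of signs,
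$$\sum_{i\in\mathcal I}|K(v_i,\dots,v_i)|=\Big\langle K,\sum_{i\in\mathcal I}\pm v_i^{\otimes r}\Big\rangle\le C\sqrt k\,\|K\|.\tag{A.14}$$

Pass to a subsequence along which the empirical distribution of the $\sigma_j^2$ converges, and let $\bar\sigma^2>0$ be the largest point in the support of the limit. There is a set $\mathcal J$ of $k-o(k)$ indices on which $\sigma_j^2\le\bar\sigma^2+o(1)$ uniformly. On the other hand, a fraction of the indices bounded away from zero have $\sigma_j^2>0.9\,\bar\sigma^2$.

The tensors
$$\sqrt m\,K_3-\sum_{j\in\mathcal J}\sigma_je_j^{\otimes3},\qquad mK_4-2\sum_{j\in\mathcal J}\sigma_j^2e_j^{\otimes4}$$
have norm $o(\sqrt k)$. By (A.14) we can therefore choose $i\in\mathcal I$ with $\sigma_i^2>0.9\,\bar\sigma^2$ such that $v=v_i$ satisfies
$$\sqrt m\,K_3(v,v,v)=\tau+o(1),\qquad mK_4(v,v,v,v)=2\kappa+o(1).\tag{A.15}$$
Here $\tau=\sum_{\mathcal J}\sigma_jy_j^3$ and $\kappa=\sum_{\mathcal J}\sigma_j^2y_j^4$, where $y_j=e_j^Tv$.

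Let $s=\max_{\mathcal J}|\sigma_j|$, and let $\zeta$ take the value $\zeta_j=\sigma_jy_j1\{j\in\mathcal J\}$ with probability $y_j^2$. Then $E\zeta=\tau$ and $E\zeta^2=\kappa\le s^2\sum y_j^4$. Since $(\zeta_j-\zeta_l)^2\le2s^2$ for $j\ne l$,
$$\kappa-\tau^2=\tfrac12\sum_{j\ne l}y_j^2y_l^2(\zeta_j-\zeta_l)^2\le s^2\Big(1-\sum y_j^4\Big).$$
Adding these two bounds gives
$$2\kappa\le\bar\sigma^2+\tau^2+o(1).\tag{A.16}$$

*Step 4: the plane of $e=e_i$ and $v$.* Since $i\in\mathcal I$ and $v\perp e$, the quantities
$$\sqrt m\,K_3(e,e,v),\quad\sqrt m\,K_3(e,v,v),\quad mK_4(e,e,e,v),\quad mK_4(e,e,v,v)$$
all tend to zero. By (A.15), $R(v,v)=O(m^{-1/2})$, and then (A.6) gives $R(e,v)=O(m^{-1/2})$. So (A.11) holds throughout the plane and can be polarized there. Using also $K_4(e,e,e,v)=48\langle R(e,e),R(e,v)\rangle$ and (A.12), we find
$$\begin{aligned}v^TB(e,e)+2e^TB(e,v)&=o(1),\\ B(e,e)^TB(e,v)&=o(1),\\ e^TB(v,v)+2v^TB(e,v)&=o(1).\end{aligned}$$
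By (A.13), and since $\beta_i$ is bounded away from zero, these relations yield in turn
$$e^TB(e,v)=-\beta_i/2+o(1),\qquad v^TB(e,v)=\sigma_i/2+o(1),\qquad e^TB(v,v)=-\sigma_i+o(1).$$
Also $v^TB(v,v)=\tau+o(1)$ by (A.11) and (A.15). Hence, by (A.5),
$$2\kappa+o(1)\ge\tfrac43\|B(v,v)\|^2\ge\tfrac43(\sigma_i^2+\tau^2)-o(1)\ge1.2\,\bar\sigma^2+\tau^2-o(1).$$
This contradicts (A.16). ∎
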